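# Byzantine-Robust Federated Learning Needs a Second Round: Tight Exponential Bounds for Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far local training can replace interaction in federated learning under Byzantine attacks. For strongly convex losses with relative gradient noise, one round of local training followed by a geometric median is known to converge linearly. We show that this fails for every method once strong convexity is relaxed to the Polyak–Łojasiewicz condition. With $K$ gradient evaluations per user and condition number $\kappa$, the best dimension-free relative optimality gap in one round is $K^{-\Theta(1/\kappa)}$, even against a single attacker. Beyond this accuracy, no method is appreciably more reliable than copying the model of a random user. With no attacker, or with a second round, the gap decays as $e^{-\Omega(K/\kappa)}$. The lower bound allows arbitrary local algorithms, shared randomness, and uploads of unlimited length.

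## I. Introduction

In federated learning (FL), users train on private data and an aggregation center combines their results. Communication rounds are expensive, so users are asked to do as much work as possible between rounds. Some users may be Byzantine and upload arbitrary messages. A basic question is whether robustness against such users requires interaction, or whether enough local work can provide it.

In the literature, several results suggest that local work suffices. The geometric median of independently trained estimators is analyzed in [2], [3], and a one-round method for quadratic losses is given in [4]. Local steps are combined with the geometric median in [5]. Our starting point is Zuo et al. [1], who prove zero optimality gap against any Byzantine minority when the loss is strongly convex and the noise is proportional to the gradient. Their bound decays geometrically in the number of local steps even with a single round.

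For nonconvex losses, including those with the Polyak–Łojasiewicz (PL) property, robust methods such as [6], [7] use many rounds. The lower bounds in [4], [7]–[9] do not say whether this is needed, since they come from additive noise or heterogeneous data. The one-round lower bounds in [10], [11] rely on short or locally private messages. Closest in spirit is [12], which bounds how well two independent runs of an optimizer can agree. It treats convex losses, and the costs there are polynomial. To our knowledge, no superpolynomial separation between one and two rounds was known to follow from Byzantine users alone.

We keep the smoothness and noise assumptions of [1] and replace strong convexity by the PL condition. Our results are the following.

- Firstly, we prove that one attacker forces every one-round method to use $(1/\varepsilon)^{\Omega(\kappa)}$ gradients per user to reach a small relative gap $\varepsilon$ reliably. This is our main result. It also holds for any number of rounds if the feedback from the center is much shorter than one model.
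- Secondly, we show that local training with the geometric median needs only $(1/\varepsilon)^{O(\kappa)}$ gradients. The method of [1] is therefore optimal in one round, up to the constant in the exponent.
- Finally, we show that two rounds reduce the cost to $O(\kappa\log(\kappa/\varepsilon))$ against any Byzantine minority.

## II. System Model

There are $M$ users and one aggregation center, which holds no data. Users draw independent samples $\xi$ from a common distribution, and $f(w;\xi)$ is the loss of a model $w\in\mathbb R^p$ on $\xi$.

**Problem 1.** Minimize $F(w)\triangleq\mathbb E f(w;\xi)$ over $w\in\mathbb R^p$.

The initial model is $0$. Write $F^*=\inf F$ and $\Delta=F(0)-F^*$.

*Assumption 1 (Smoothness).* $\nabla F$ is $L$-Lipschitz.

*Assumption 2 (PL Condition).* $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$ for all $w$.

*Assumption 3 (Unbiased Gradient).* $\mathbb E\nabla f(w;\xi)=\nabla F(w)$ for all $w$.

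*Assumption 4 (Bounded Relative Variance).* $\mathbb E\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\delta^2\|\nabla F(w)\|^2$ for all $w$.

Let $\kappa=L/\mu$. A **$(K,Q)$-method** gives each user $K$ samples and repeats two steps for any fixed number of rounds.

**Step 1 (Local Update).** Each user evaluates $f(w;\xi)$ and $\nabla f(w;\xi)$ at adaptively chosen points and samples of its own, at most $K$ times over the whole execution. It then uploads a message of any length.

**Step 2 (Aggregation and Feedback).** The center sends each user a message of prescribed length, at most $Q$ bits per user over the whole execution.

At the end the center outputs a model $\hat w$. All parties have unlimited computation and both private and shared randomness. One-round methods are those with $Q=0$.

A fixed unknown set $\mathcal B$ of $B$ users is Byzantine, and $\beta=B/M$. In our upper bounds, the attackers may see everything except samples that have not yet been used. In our lower bound, they are *oblivious*: they know the loss, but see neither the samples nor the uploads of honest users.

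## III. Proposed Aggregation Methods and Convergence Analysis

### A. Proposed Aggregation Methods

**One-round method.** This is the method of [1]. Each user takes $R$ stochastic gradient descent (SGD) steps with learning rate $1/L$ and fresh batches of size $b$. It uploads its final model $z_m$, and the center outputs $\hat w\in\arg\min_z\sum_m\|z-z_m\|$.

**Two-round method.** This combines the candidate selection of [13] with validation by users, as in [14].

- In round 1, each user takes $K_1$ SGD steps on fresh samples with learning rate $1/(L(1+\delta^2))$ and uploads its model. The center draws $q$ users uniformly with replacement and broadcasts their models.
- In round 2, each user computes $q'$ batch gradients at each candidate, using fresh batches of size $\lceil16(1+\delta^2)\rceil$. It reports the median of their norms. The center outputs the candidate with the smallest median report.

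### B. Convergence Analysis

Let $B<M/2$, $\alpha,\varepsilon\in(0,1/2)$, and $C_\beta=(2-2\beta)/(1-2\beta)$. Both proofs use the consequence $\|\nabla F\|^2\le2L(F-F^*)$ of smoothness.

**Theorem 1.** *With $R=\lceil\kappa\ln(4/\varepsilon)\rceil$ and $b=\lceil9^RC_\beta^2(1+\delta^2)/(\alpha\varepsilon)\rceil$, the one-round method satisfies $F(\hat w)-F^*\le\varepsilon\Delta$ with probability at least $1-\alpha$.*

*Proof.* Let $x_k$ be the iterates of exact gradient descent with step $1/L$. Then $F(x_R)-F^*\le\varepsilon\Delta/4$. Let $d_k$ be the root mean square distance between $x_k$ and the $k$th iterate of an honest user. Assumptions 1, 3 and 4 give
$$d_{k+1}\le2d_k+\frac{\delta}{L\sqrt b}\big(\sqrt{2L\Delta}+Ld_k\big)\le3d_k+\delta\sqrt{\frac{2\Delta}{Lb}},$$
so $d_R^2\le9^R\delta^2\Delta/(2Lb)$. Minimality of $\hat w$ and the triangle inequality give
$$(M-2B)\|\hat w-x_R\|\le2\sum_{m\notin\mathcal B}\|z_m-x_R\|.$$
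Hence $L\,\mathbb E\|\hat w-x_R\|^2\le LC_\beta^2d_R^2\le\alpha\varepsilon\Delta/2$. By smoothness, $F(\hat w)-F^*\le2(F(x_R)-F^*)+L\|\hat w-x_R\|^2$. Markov's inequality finishes the proof. ∎

**Theorem 2.** *Set*
$$K_1=\Big\lceil\kappa(1+\delta^2)\ln\frac{18\kappa M}{\alpha\varepsilon}\Big\rceil,\qquad q=\Big\lceil\log_2\frac4\alpha\Big\rceil,\qquad q'=\Big\lceil8\ln\frac{4Mq}\alpha\Big\rceil.$$
*Then the two-round method satisfies $F(\hat w)-F^*\le\varepsilon\Delta$ with probability at least $1-\alpha$.*

*Proof.* Each SGD step multiplies the expected gap by at most $1-1/(\kappa(1+\delta^2))$. So all honest models have gap at most $\varepsilon\Delta/(9\kappa)$, except with probability $\alpha/2$. Some candidate $z$ is honest, except with probability $\alpha/4$.

By Chebyshev's inequality, a batch gradient has relative error at most $1/2$ with probability at least $3/4$. By Hoeffding's inequality, all honest reports have relative error at most $1/2$, except with probability $Mqe^{-q'/8}\le\alpha/4$. The median reports inherit this accuracy, so $\|\nabla F(\hat w)\|\le3\|\nabla F(z)\|$. Therefore $F(\hat w)-F^*\le9\kappa(F(z)-F^*)\le\varepsilon\Delta$. ∎

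**Remark 1.** **1)** Without attackers, the model of any one user already converges linearly, so one round suffices. **2)** The batch size in Theorem 1 is exponential because it keeps the honest trajectories together. One might hope to avoid this cost by shared random seeds, richer uploads, or consistency checks at the center. The next section rules out all of these.

## IV. Lower Bound for All Aggregation Methods

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $\alpha,\delta\in(0,1]$, $1\le B<M$, $K\ge1$ and $Q\ge0$. Put $\Gamma=2MK/(\alpha\delta)$ and let $p\ge(Q+1)\Gamma^C$. For every $(K,Q)$-method there are a loss satisfying Assumptions 1–4 with $\Delta>0$, and an oblivious attack by $B$ users, such that*
$$\Pr\big\{F(\hat w)-F^*\ge c\,\Gamma^{-C/\kappa}\Delta\big\}\ge\beta-\alpha. \tag{1}$$

The hard loss has a valley whose floor is a randomly embedded cone of hyperbolic space. Every ray of the cone leads to a global minimizer, but a user can discover only the rays spanned by its own samples. Rays of different users separate after hyperbolic distance $O(\ln\Gamma)$, while the loss halves only once per distance $\Theta(\kappa)$. Beyond the separation point, an attacker can replace its rays with fake ones that no other user can contradict.

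The smoothing below is a form of Lasry–Lions regularization [15]. The embedding is a weighted version of the $\ln\cosh$ embedding of Faraut and Harzallah [16]. Hyperbolic geometry was used for lower bounds in Riemannian optimization in [17], [18]. Hiding unexplored directions by a random linear map is standard; see, e.g., [19].

*Proof of Theorem 3.* We construct the loss, prove six lemmas, and then give the attack.

### A. Construction

Let $\theta>0$ be a sufficiently small absolute constant. Through Lemma 3, constants written $C$ do not depend on $\theta$. Take $\gamma,\nu,T>0$ and an integer $n\ge1$ with
$$\gamma\le\theta^3,\qquad\nu\le\theta,\qquad\gamma T\ge10,\qquad\nu/n\ge e^{-T/4}. \tag{2}$$
Put $N=\lceil e^{6T}\rceil$ and suppose $p\ge(Q+1)N^{20}$.

**The cone.** Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, and let $v_i=e_0+\nu e_i$. For nonempty $I\subseteq[n]$, define the convex set
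$$\mathcal Y_I=\Big\{y=\sum_{i\in I}\lambda_iv_i:\ \lambda_i\ge0,\ \|y\|\le\tanh T\Big\},\qquad\mathcal Y=\mathcal Y_{[n]}.$$
On $\mathcal Y$ we have $\langle v_i,y\rangle\ge\langle e_0,y\rangle\ge\|y\|/\sqrt{1+\nu^2}$. The angle $\vartheta$ between two rays of $\mathcal Y$ satisfies $1-\cos\vartheta\le\nu^2$.

Give the unit ball the hyperbolic distance $d$ of the Klein model:
$$\cosh d(y,y')=\frac{1-\langle y,y'\rangle}{\sqrt{(1-\|y\|^2)(1-\|y'\|^2)}}.$$
Its geodesics are line segments. Write $r(y)=d(0,y)=\operatorname{artanh}\|y\|$ and $\ell=\ln\cosh d$. A prime on $r$ or $\sigma$ denotes evaluation at $y'$. A dot denotes the right derivative as $y$ moves along a geodesic at unit speed, which means
$$\frac{\|\dot y\|^2}{1-\|y\|^2}+\frac{\langle y,\dot y\rangle^2}{(1-\|y\|^2)^2}=1. \tag{3}$$
Along a geodesic $y(s)$, the hyperbolic Pythagorean theorem gives
$$\ell(y(s),y')=\text{const}+\ln\cosh(s-s')\quad\text{for some }|s'|\le d(y(0),y'). \tag{4}$$
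In particular $|\dot\ell|\le1$. The law of cosines gives
$$\cosh d=\cosh(r-r')+A\sinh r,\qquad A=(1-\cos\vartheta)\sinh r'\ge0. \tag{5}$$

**The embedding.** Define
$$\mathsf k(x)=\frac{1-(1-x)^\gamma}{\gamma}=\sum_{k\ge1}a_kx^k,\qquad a_k=\frac1k\prod_{j=1}^{k-1}\Big(1-\frac\gamma j\Big)\in(0,1/k].$$
Let $\Phi(y)=\bigoplus_{k=1}^N\sqrt{a_k}\,y^{\otimes k}$, a vector in $\mathcal V=\bigoplus_{k=1}^N(\mathbb R^{n+1})^{\otimes k}$. Let $U:\mathcal V\to\mathbb R^p$ have independent $\mathcal N(0,1/p)$ entries. Set
$$X(y)=U\Phi(y),\quad\sigma(y)=(1-\|y\|^2)^{\gamma/2},\quad h(y)=\sqrt{\theta/\gamma}\,\sigma(y),\quad Z(y)=(X(y),h(y)).$$
Let $h_0=\sqrt{\theta/\gamma}$ and $h_T=h_0(\cosh T)^{-\gamma}$ be the extreme values of $h$ on $\mathcal Y$. By (2), $h_T\le10^{-4}h_0$, and $e^{-T}\le\theta^3\sigma^2$ on $\mathcal Y$.

With $\rho=(1-\langle y,y'\rangle)^\gamma=\sigma\sigma'e^{\gamma\ell(y,y')}$, define the ideal squared distance
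$$D(y,y')=\sum_{k\ge1}a_k\|y^{\otimes k}-y'^{\otimes k}\|^2=\frac{2\rho-\sigma^2-\sigma'^2}{\gamma}. \tag{6}$$
Since $\sigma=e^{-\gamma\ell(y,0)}$, differentiation gives
$$\dot D=2\sigma^2\dot\ell(y,y')+2(\rho-\sigma^2)\big(\dot\ell(y,y')-\dot\ell(y,0)\big).$$
From $1-\langle y,y'\rangle\ge(1-\|y\|^2)/2$ and its symmetric version, $\rho\ge(1-\gamma)\max(\sigma^2,\sigma'^2)$. Thus $\rho-\sigma^2$ and $\rho-\sigma'^2$ are both at least $-\gamma\max(\sigma^2,\sigma'^2)$, and their sum is $\gamma D$. It follows that
$$|\dot D-2\sigma^2\dot\ell(y,y')|\le4\gamma\big(D+\max(\sigma^2,\sigma'^2)\big). \tag{7}$$

**The loss.** For $i\in[n]$, let
$$\psi_i(y)=\theta\big(\tfrac12-\langle v_i,y\rangle\big)_+,\qquad\varphi_i(y)=4h(y)^2+\psi_i(y)+e^{-T}\langle e_0,y\rangle.$$
The function $\psi_i$ vanishes for $r\ge1$. Hence $0\le\psi_i\le\theta\sigma^2$ and $|\dot\psi_i|\le4\theta\sigma^2$.

For a probability measure $\pi$ on $\mathcal Y$, write $\bar Z=(\bar X,\bar h)=\mathbb E_\pi Z$. For $x\in\mathbb R^{p+1}$, define
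$$J_i(x,\pi)=\mathbb E_\pi\varphi_i+\mathbb E_\pi\|Z-\bar Z\|^2+2\|x-\bar Z\|^2,\qquad G_i(x)=\min_\pi J_i(x,\pi)>0.$$
Let $t_i(w)$ be the solution of
$$t=\tfrac12\sqrt{G_i(w,t)}, \tag{8}$$
which is unique by Lemma 2. A minimizer $\pi$ for $x=(w,t_i(w))$ is called *optimal at $w$*.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set
$$u_i(w)=\big(1-\chi(\gamma\|w\|)\big)t_i(w)+2\chi(\gamma\|w\|)\|w\|,\qquad f_i=(u_i-10h_T)_+^2.$$
A sample is a uniform index $i\in[n]$, so $F=\frac1n\sum_if_i$.

Define $f_i^I$ in the same way, using only measures on $\mathcal Y_I$. Let $P_I$ be the orthogonal projection onto $\operatorname{span}\{v_i:i\in I\}$, and let $\Pi_I=\bigoplus_kP_I^{\otimes k}$. Since $\Pi_I\Phi(y)=\Phi(P_Iy)$, the function $f_i^I$ depends on $U$ only through $U\Pi_I$.

### B. Properties of the Loss

Let $\mathcal T\subset\mathcal V$ be the set of tensor products of between $1$ and $N$ unit vectors. Define the norm $\|z\|_*=\inf\{\sum_j|c_j|:z=\sum_jc_jz_j,\ z_j\in\mathcal T\}$. Replacing tensor factors one at a time gives
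$$\|\Phi(y)\|_*\le N,\qquad\|\Phi(y)-\Phi(y')\|_*\le N^2\|y-y'\|. \tag{9}$$
Call $U$ *regular* if, for all $z,z'\in\mathcal V$,
$$|\langle Uz,Uz'\rangle-\langle z,z'\rangle|\le N^{-5}\|z\|_*\|z'\|_*.$$
Call $w$ *$I$-blind for $U$* if, for all $z\in\mathcal V$,
$$|\langle w,U(1-\Pi_I)z\rangle|\le N^{-5}\|w\|\|z\|_*.$$

**Lemma 1.** *The matrix $U$ is regular with probability at least $1-1/N$. A vector independent of $U(1-\Pi_I)$ is $I$-blind with probability at least $1-e^{-(Q+1)N}$. For regular $U$, the function $\|X(y)-X(y')\|^2$ and its derivative are within $e^{-T}$ of $D$ and $\dot D$ on $\mathcal Y$, and $\|\dot X\|\le2\sigma$.*

*Proof.* Let $\zeta$ be a standard Gaussian vector, and let $W(\mathcal S)=\mathbb E\sup_{z\in\mathcal S}\langle\zeta,z\rangle$. We use three standard facts.

- A $\lambda$-Lipschitz map increases $W$ by a factor of at most $\lambda$ (Sudakov–Fernique, [20, Thm. 7.2.11]).
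- For bounded symmetric $\mathcal S$, we have $\mathbb E\sup_{z\in\mathcal S}\big|\|Uz\|-\|z\|\big|\le CW(\mathcal S)/\sqrt p$ [20, Thm. 9.1.1].
- A 1-Lipschitz function of $\zeta$ exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ [21, Thm. 5.6].

The order-$k$ part of $\mathcal T$ is a $\sqrt k$-Lipschitz image of a product of $k$ spheres. Hence $W(\mathcal T)\le\sum_{k\le N}k^{3/2}\sqrt{n+1}\le N^3$.

It suffices to check regularity and blindness on $\mathcal T$. Apply the second fact to $\mathcal T+\mathcal T$. Polarization and Markov's inequality show that regularity fails with probability at most $CN^8/\sqrt p\le1/N$. By the first and third facts, blindness fails with probability at most $\exp(-(N^{-5}\sqrt p-N^3)^2/2)\le e^{-(Q+1)N}$.

Inner products on $\mathcal Y$ lie in $[0,1-e^{-2T}]$. On this interval, truncation at degree $N$ changes $\mathsf k$ and $\mathsf k'$ by at most
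$$\frac{x^N}{1-x}\le\frac1{N(1-x)^2}\le e^{-2T}. \tag{10}$$
By (9), applying a regular $U$ adds an error of $O(1/N)$ to each quantity in the statement. Finally, (3) gives
$$\|\dot\Phi\|^2\le\mathsf k'(\|y\|^2)\|\dot y\|^2+\mathsf k''(\|y\|^2)\langle y,\dot y\rangle^2\le\sigma^2.\qquad∎$$

**Lemma 2.** *The following hold for every $U$, also with $\mathcal Y_I$ in place of $\mathcal Y$.*

*(a) All minimizers of $J_i(x,\cdot)$ have the same $\bar Z$, which is 2-Lipschitz in $x$. Changing $i$ changes $G_i$ by at most $\nu$ and $\bar Z$ by at most $\sqrt\nu$.*

*(b) The function $t-\frac12\sqrt{G_i(w,t)}$ has slope at least $1-1/\sqrt2$ in $t$. At its unique zero $t=t_i(w)$, with $g=w-\bar X$,*
$$0<\bar h\le t,\qquad\|g\|\le\sqrt2\,t,\qquad\nabla t_i(w)=\frac{g}{t+\bar h}. \tag{11}$$

*(c) If $\pi$ is optimal at $w$ and $x=(w,t_i(w))$, every point of its support minimizes*
$$\Lambda(y)=\varphi_i(y)+\|Z(y)-2x+\bar Z\|^2,$$
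*and the minimum is at most $8t_i(w)^2$.*

*Proof.* Minimizers exist by compactness. Expanding the squares gives
$$J_i=\mathbb E_\pi[\varphi_i+\|Z\|^2]+\|\bar Z\|^2-4\langle x,\bar Z\rangle+2\|x\|^2.$$
This is a convex quadratic in $\pi$. A minimizer $\pi$ therefore satisfies $J_i(x,\pi')\ge J_i(x,\pi)+\|\bar Z'-\bar Z\|^2$ for all $\pi'$. Adding two such inequalities proves (a), because $|\varphi_i-\varphi_j|\le\nu$.

The function $G_i(x)-2\|x\|^2$ is a minimum of affine functions with a unique minimizing slope. Thus $\nabla G_i=4(x-\bar Z)$ and $\|\nabla\sqrt{G_i}\|\le\sqrt2$, which gives the slope bound. The inequalities in (11) follow from $4t^2=G_i\ge4\bar h^2+2\|g\|^2$. Implicit differentiation of $4t^2=G_i(w,t)$ gives the gradient.

Up to a constant, $\Lambda$ is the first variation of $J_i$ at $\pi$. So $\pi$ is supported on its minimizers, and $\min\Lambda=\mathbb E_\pi\Lambda\le2G_i=8t^2$. ∎

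The next lemma is the central step. It shows that the ridges between diverging rays contain no approximate stationary point.

**Lemma 3.** *If $U$ is regular and $t=t_i(w)>10h_T$, then $\|g\|\ge\theta^2\sqrt\gamma\,t$.*

*Proof.* Suppose $\|g\|<\theta^2\sqrt\gamma\,t$. Let $\pi$ be optimal at $w$, with support $\mathcal S$, and let $\mathbb E'$ average over $y'\sim\pi$. By Lemma 2(c), $h\le\sqrt2\,t$ on $\mathcal S$ and $D\le33t^2$ on $\mathcal S\times\mathcal S$. Up to a constant,
$$\Lambda(y)=\mathbb E'\|X(y)-X(y')\|^2-4\langle g,X(y)\rangle+5h^2-2(2t-\bar h)h+\psi_i+e^{-T}\langle e_0,y\rangle.$$
At $y\in\mathcal S$, we have $\dot\Lambda\ge0$ in every direction into $\mathcal Y$. Use Lemma 1, the identity $\frac{d}{ds}h^2=-2\theta\sigma^2\dot\ell(y,0)$, and the bounds $\sqrt\gamma\le\sigma/h$ and $e^{-T}\le\theta^3\sigma^2$. With $\omega=5-(2t-\bar h)/h$, this gives
$$\sigma^{-2}\,\mathbb E'\dot D(y,y')\ge2\theta\omega\,\dot\ell(y,0)-\sigma^{-2}\dot\psi_i-9\theta^2t/h. \tag{12}$$

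We also need the following implication:
$$\operatorname{diam}_d\mathcal S\le2\ \Longrightarrow\ t\le2h(y)\text{ and }D(y,y')\le C\sigma(y)^2\text{ for all }y,y'\in\mathcal S. \tag{13}$$
Indeed, $\|\dot Z\|\le3\sigma$, and $\sigma$ changes by a factor of at most $e^{2\gamma}$ over distance 2. Thus $\|Z(y)-Z(y')\|\le7\sigma(y)$, and
$$4t^2=G_i\le4e^{4\gamma}h^2+C\sigma^2+2\|g\|^2+2t^2.$$
Since $\sigma^2\le\theta^2h^2$, this proves (13).

*Step 1: $h\ge t/10$ on $\mathcal S$.* Let $y_+\in\mathcal S$ maximize $r$, so that it minimizes $h$. If $r(y_+)\le1$, use (13). Otherwise suppose $h(y_+)<t/10$, and move $y_+$ toward $0$. Every term of the series (6) has nonpositive derivative, because the longer vector is shrinking. Also $\dot\psi_i=0$, $\dot\ell(y,0)\le-1/2$, and $\omega\le-t/(2h)$. Then (12) reads $0\ge(\theta/2-9\theta^2)t/h$, which is false.

It follows that $r<T$ and $|\omega|\le15$ on $\mathcal S$, and that the values of $\sigma$ on $\mathcal S$ are within a constant factor of each other. Put $H(y)=2\mathbb E'\ell(y,y')$. By (7) and (12),
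$$\dot H\ge2\theta\omega\,\dot\ell(y,0)-\sigma^{-2}\dot\psi_i-C\theta^2-4\gamma\sigma^{-2}\max_{y'\in\mathcal S}D(y,y'). \tag{14}$$
Since $D\le Ch^2=C\theta\sigma^2/\gamma$, we get
$$\dot H\ge-C\theta\quad\text{at every }y\in\mathcal S\text{, in every direction into }\mathcal Y. \tag{15}$$

*Step 2: at least half of the mass of $\pi$ is within distance 1 of $y_+$.* This is trivial if $y_+=0$. Otherwise, for $r\ge r'$, (5) gives
$$\partial_r\cosh d=\sinh(r-r')+A\cosh r\ge\cosh d-1.$$
Applying (15) to the inward direction at $y_+$ yields $\mathbb E'[1-\operatorname{sech}d(y_+,y')]\le C\theta$. Markov's inequality proves the claim.

*Step 3: $\operatorname{diam}_d\mathcal S\le C\theta$.* Follow the geodesic from $y_+$ to another point of $\mathcal S$, at distance $s_1$. By (4), $H$ is convex along it. By Step 2, its second derivative on $[0,1]$ is at least $\operatorname{sech}^22$. By (15), its derivative is at least $-C\theta$ at $0$ and at most $C\theta$ at $s_1$. Hence $\min(s_1,1)\le C\theta$, and the claim follows for small $\theta$.

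*Step 4: contradiction.* Let $y\in\mathcal S$ minimize $r$, and move it outward along its ray. If $y=0$, use any ray of $\mathcal Y$. The move is feasible because $r<T$. By (13), $\omega\ge1$ and the last term of (14) is $O(\theta^3)$.

Here $\dot\ell(y,0)=\|y\|$ and $\dot\psi_i\le0$. If $\langle v_i,y\rangle\ge1/2$, then $\|y\|\ge0.49$. Otherwise $\|y\|\le0.51$, and $-\dot\psi_i\ge0.99\,\theta(1-\|y\|^2)\ge\theta/2$. In either case, (14) gives $\dot H\ge\theta/2-C\theta^2$.

On the other hand, $r\le r'$ for all $y'\in\mathcal S$. So (5) and Step 3 give
$$\partial_r\cosh d\le A\sinh r+Ae^{-r}\le(\cosh d-1)+\nu^2e^{r'-r}\le C\theta^2.$$
Thus $\dot H\le C\theta^2$, a contradiction for small $\theta$. ∎

From now on $\theta$ is fixed, and constants may depend on it.

**Lemma 4.** *There are absolute constants $c_0,C_0>0$ such that the following hold for regular $U$ and $\nu=c_0\delta^2$.*

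*(a) All $t_i$ coincide on the open set $\mathcal O=\{w:\min_it_i(w)<h_0/2\}$, and $\|w\|<1/\gamma$ on $\mathcal O$. Also $u_i\ge t_i$ everywhere.*

*(b) $F^*=0$ and $\Delta\le4h_0^2$.*

*(c) Assumptions 1–4 hold with an absolute constant $L$ and $L/\mu=C_0/\gamma$.*

*Proof.* Using the point mass at $0$ in $J_i$ gives $t_i^2\le\|w\|^2+4h_0^2$. For $\|w\|\ge1/\gamma$ we have $\|\bar X\|\le\sqrt{2/\gamma}\le\|w\|/4$, so (11) gives
$$\|w\|/2\le t_i\le2\|w\|,\qquad\langle\nabla u_i,w/\|w\|\rangle\ge3/16. \tag{16}$$
This proves the last two claims of (a).

For $w\in\mathcal O$, choose $i$ minimizing $t_i(w)$. On the support of an optimal measure, $h\le\sqrt2\,t_i<0.71h_0$. Thus $r\ge1$ there, and every $\psi_j$ vanishes. It follows that $G_j(w,t_i)\le G_i(w,t_i)$, and so $t_j\le t_i$ by Lemma 2(b). This proves (a).

If $r(y)=T$, the point mass at $y$ shows that $t_i(X(y))\le2h_T$. Hence $F(X(y))=0$. Together with $t_i(0)^2\le4h_0^2$, this proves (b).

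By Lemma 2, $t_i$, $g$ and $\bar h$ are $C$-Lipschitz in $w$. Then (11) and (16) show that $\|\nabla u_i\|\le C$ and that $\nabla u_i$ has local Lipschitz constant at most $C/u_i$. Therefore $\nabla f_i=2(u_i-10h_T)_+\nabla u_i$ is $C$-Lipschitz. Lemma 3, (11) and (16) also give
$$\|\nabla f_i\|^2\ge\theta^4\gamma f_i. \tag{17}$$

On $\mathcal O$, all sample gradients agree. Outside $\mathcal O$, we have $f_i\ge h_0^2/16$, so $\|\nabla f_i\|\ge\theta^{5/2}/4$. There, by Lemma 2, changing $i$ changes $t_i$, $g$ and $\bar h$ by at most $C\sqrt\nu$. By (11) and (16), it changes $\nabla u_i$ by at most $C\sqrt\nu/u_i$, and $\nabla f_i$ by at most $C\sqrt\nu$.

For small $c_0$, we conclude that $\|\nabla f_i-\nabla F\|\le\frac\delta2\|\nabla f_i\|$ everywhere. Hence
$$\|\nabla f_i\|\le2\|\nabla F\|,\qquad\|\nabla f_i-\nabla F\|\le\delta\|\nabla F\|.$$
Averaging (17) gives $\|\nabla F\|^2\ge\theta^4\gamma F/4$. This proves (c). ∎

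### C. What a User Can Learn

**Lemma 5.** *Let $U$ be regular, let $i\in I$, and let $w$ be $I$-blind. Then $f_i$ and $f_i^I$ have the same value and gradient at $w$. If $\|w\|\le2/\gamma$, every measure optimal at $w$ is supported on $\mathcal Y_I$.*

*Proof.* For $\|w\|>2/\gamma$ the two functions have the same explicit formula, so assume $\|w\|\le2/\gamma\le N$.

For $j\notin I$, we have $P_Iv_j=(|I|+\nu^2)^{-1}\sum_{l\in I}v_l$. Thus $P_I$ maps $\mathcal Y$ into $\mathcal Y_I$. Also $\langle e_0,v_j-P_Iv_j\rangle\ge\nu^2/n$ and $\|v_j-P_Iv_j\|\le\|v_j-v_i\|\le1$. Writing $\tilde y=P_Iy$ and using (2), we obtain
$$e^{-T}\langle e_0,y-\tilde y\rangle\ge\|y-\tilde y\|/N\qquad(y\in\mathcal Y). \tag{18}$$

Let $\pi$ be optimal, and put $\beth=\mathbb E_\pi\|y-\tilde y\|$. Write $\tilde X=X(\tilde y)$ and $\tilde h=h(\tilde y)$. Since $\psi_i(\tilde y)=\psi_i(y)$,
$$\begin{aligned}\Lambda(y)-\Lambda(\tilde y)={}&\big[\|X\|^2-\|\tilde X\|^2+5(h^2-\tilde h^2)\big]+2(2t-\bar h)(\tilde h-h)\\&+2\langle\bar X,X-\tilde X\rangle-4\langle w,X-\tilde X\rangle+e^{-T}\langle e_0,y-\tilde y\rangle.\end{aligned}$$
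We bound the $\pi$-averages of these five terms in order.

1. We have $h^2=\theta(1/\gamma-\mathsf k(\|y\|^2))$ and $\mathsf k'\ge1$. By (10), $\|\Phi(y)\|^2+5h^2$ is an increasing function of $\|y\|$. Regularity and (9) then give the lower bound $-2N^{-2}\beth$.
2. The second term is nonnegative, since $\tilde h\ge h$ and $\bar h\le t$.
3. With $\bar\Phi=\mathbb E_\pi\Phi$, the third average is $2\langle U\bar\Phi,U(1-\Pi_I)\bar\Phi\rangle\ge-2N^{-2}\beth$.
4. By blindness and (9), the fourth average is at least $-4N^{-2}\beth$.
5. By (18), the fifth average is at least $\beth/N$.

The total is nonpositive by Lemma 2(c). Since $N>8$, we get $\beth=0$. Thus $\pi$ is supported on $\mathcal Y_I$ and also solves the restricted problem. Equations (8) and (11) then give the same value and gradient for both problems. ∎

Call $y\in\mathcal Y$ a *witness* for $w$ if $4h(y)^2+\|X(y)-w\|^2\le(22h_T)^2$.

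**Lemma 6.** *Let $U$ be regular.*

*(a) If $t_i(w)\le11h_T$, the support of each measure optimal at $w$ contains a witness.*

*(b) Any two witnesses for $w$ satisfy $\|y-y'\|<\nu/(2n)$. Every witness has $\langle e_j,y\rangle\ge\nu/(2n)$ for some $j\in[n]$.*

*(c) The point $w=0$ has no witness. Consequently $\Delta>0$.*

*Proof.* Part (a) follows from $\mathbb E_\pi[4h^2+\|X-w\|^2]\le4t_i^2$.

For two witnesses, (6) and Lemma 1 give
$$2\rho=\sigma^2+\sigma'^2+\gamma D\le244(\cosh T)^{-2\gamma}.$$
Hence $1-\langle y,y'\rangle\le4e^{5/\gamma-2T}\le e^{-T}$, and $\|y-y'\|\le\sqrt{2e^{-T}}<\nu/(2n)$. Taking $y'=y$ shows that $\langle e_0,y\rangle\ge1/2$. Since $\sum_{j\ge1}\langle e_j,y\rangle=\nu\langle e_0,y\rangle$, part (b) follows.

A witness has $\sigma\le0.01$, so $\|X(y)\|^2\ge(1-\sigma^2)/\gamma-1>(22h_T)^2$. This proves (c). ∎

### D. The Attack

Choose
$$n=\lceil\Gamma^2\rceil,\quad\nu=c_0\delta^2,\quad T=C_1\ln\Gamma,\quad\gamma=\min\Big\{\theta^3,\max\Big(\frac{C_0}\kappa,\frac1{\ln\Gamma}\Big)\Big\}.$$
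For a large absolute constant $C_1$, these satisfy (2). Taking $C$ large in Theorem 3 ensures that $p\ge(Q+1)N^{20}$ and $C_0/\gamma\le\kappa$. After multiplication by a fixed scalar, every regular $U$ thus gives a loss with the prescribed $L$ and $\mu$.

Choose $\mathcal B$ uniformly among sets of size $B$. Let $\Xi$ collect all sample indices and all random coins of the method. Let $\mathcal A$ be the set of indices drawn by any user, and let $\mathcal G$ be the set of indices in $[n]$ drawn by no attacker. With an independent copy $\tilde U$ of $U$, the attackers form
$$U'=U\Pi_{\mathcal G}+\tilde U(1-\Pi_{\mathcal G}).$$
They follow the method exactly, using the losses built from $U'$. This attack is oblivious. Given $(\Xi,\mathcal B)$, the matrix $U'$ has the same law as $U$. Hence $(U',\Xi)$ is independent of $\mathcal B$.

We couple four executions through $\Xi$. Brackets indicate the matrix used.

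| Execution | Honest users evaluate | Users in $\mathcal B$ evaluate |
|---|---|---|
| Real | $f_i[U]$ | $f_i[U']$ |
| Clean | $f_i[U']$ | $f_i[U']$ |
| First auxiliary | $f_i^{\mathcal G}[U]=f_i^{\mathcal G}[U']$ | $f_i[U']$ |
| Second auxiliary | $f_i^{\mathcal A}[U']$ | $f_i^{\mathcal A}[U']$ |

Condition on $(\Xi,\mathcal B)$. In the first auxiliary execution, the queries of an honest user are determined by $U\Pi_{\mathcal G}$ and its $Q$ feedback bits. They therefore belong to a list of at most $MK2^Q$ vectors that is independent of both $U(1-\Pi_{\mathcal G})$ and $U'(1-\Pi_{\mathcal G})$. The output is a function of $U'$, so it is independent of $U(1-\Pi_{\mathcal G})$. In the second auxiliary execution, all queries and the output are independent of $U'(1-\Pi_{\mathcal A})$.

Let $\mathcal E$ be the event that all of the following hold.

- Both matrices are regular, and all $MK$ sample indices are distinct.
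- Every vector in the list is $\mathcal G$-blind for both matrices.
- The first auxiliary output is $\mathcal G$-blind for $U$.
- All queries and the output of the second auxiliary execution are $\mathcal A$-blind for $U'$.

By Lemma 1,
$$\Pr(\mathcal E^c)\le\frac2N+\frac{(MK)^2}{2n}+5MK2^Qe^{-(Q+1)N}\le\alpha.$$
On $\mathcal E$, all honest indices lie in $\mathcal G$. Induction over the queries, using Lemma 5, shows that the four executions coincide.

Call $j\in[n]$ *marked* if the clean output has a witness $y$ with respect to $U'$ such that $\langle e_j,y\rangle\ge\nu/(2n)$. Let $m^*$ be the first user who drew a marked index, or user 1 if there is none. This user depends only on $(U',\Xi)$, so
$$\Pr(m^*\in\mathcal B)=\beta. \tag{19}$$

Suppose that $\mathcal E$ holds and that the real loss satisfies $F(\hat w)<h_T^2$. We show that $m^*\notin\mathcal B$.

Some $t_i(\hat w)$ is below $11h_T$. By Lemma 4(a), all of them are, and $\|\hat w\|<1/\gamma$. Take $i\in\mathcal G$. By Lemmas 5 and 6(a), an optimal measure is supported on $\mathcal Y_{\mathcal G}$, and there is a witness $y\in\mathcal Y_{\mathcal G}$. The two embeddings agree on $\mathcal Y_{\mathcal G}$, so $y$ is also a witness with respect to $U'$.

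The same measure shows that $t_i[U'](\hat w)<11h_T$. By Lemma 4(a), this holds for every index. Applying Lemmas 5 and 6(a) to $U'$ and an index in $\mathcal A$ gives a witness in $\mathcal Y_{\mathcal A}$. By Lemma 6(b), some user has therefore drawn a marked index.

Lemma 6(b) also shows that every marked $j$ has $\langle e_j,y\rangle>0$. Thus every marked index lies in $\mathcal G$, and $m^*\notin\mathcal B$.

Together with (19), this gives
$$\Pr\{U\text{ is regular and }F(\hat w)\ge h_T^2\}\ge\beta-\alpha.$$
By averaging, we can fix a regular $U$ and a set $\mathcal B$ for which the same bound holds. Finally, Lemma 4(b) gives
$$\frac{h_T^2}{\Delta}\ge\frac14e^{-2\gamma T}\ge\frac14e^{-2C_1}\,\Gamma^{-2C_0C_1/\kappa}.$$
This proves (1) and Theorem 3. ∎

**Remark 2.**

**1)** Fix $M$, $1\le B<M/2$ and $\delta\in(0,1]$, and require failure probability at most $\beta/3$ in every dimension. For small $\varepsilon$ and large $\kappa$, Theorems 1 and 3 show that the optimal one-round budget satisfies
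$$\ln K=\Theta\big(\kappa\ln(1/\varepsilon)\big).$$
Two rounds need only $K=O(\kappa\ln(\kappa/\varepsilon))$.

**2)** The failure probability $\beta$ is sharp. Copying the SGD model of a uniformly random user converges linearly whenever that user is honest.

**3)** Short feedback does not help. If $\Gamma=p^{o(1)}$, then (1) holds for some $Q=p^{1-o(1)}$, however those bits are spread over rounds. The method of Theorem 2 broadcasts $O(\log(1/\alpha))$ models.

**4)** Taking $\kappa=\max(C,\ln\Gamma)$ gives a lower bound for finding stationary points of smooth nonconvex losses: $\|\nabla F(\hat w)\|^2=\Omega(L\Delta/\ln\Gamma)$ with probability at least $\beta-\alpha$.

**5)** Theorem 3 is a worst-case statement in a dimension polynomial in $\Gamma$, and its constants are not optimized. It assumes that users access the loss through values and gradients, that the center has no validation data, and that the output is a single model.

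## V. Conclusion

In this paper, we determined the one-round complexity of Byzantine-robust FL for PL losses, up to the constant in the exponent. Under strong convexity, local steps can replace interaction entirely. Under the PL condition, one attacker slows the best dimension-free rate from $e^{-\Omega(K/\kappa)}$ to $K^{-\Theta(1/\kappa)}$. The geometric median attains this rate, and one additional round of validation restores linear convergence.
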